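# Algebraic multigrid and hierarchical basis V cycles: the worst-case growth exponent under a global C.B.S. bound

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider V cycles with $L$ levels and Galerkin coarse matrices for symmetric positive definite systems. We assume that the C.B.S. constant between the finest level and each coarser level is at most $\gamma\in(0,1)$, and that the fine/fine blocks are uniformly well conditioned and well approximated. Classical theory then bounds the condition number by $O(L)$. We show that the worst case has exact order $L^{\alpha}$, where $\alpha=(2/\pi)\arcsin\gamma$. This holds for hierarchical basis multigrid, for hierarchical basis block factorization, and for algebraic multigrid (AMG) with pointwise smoothers, such as Gauss–Seidel on matrices with bounded row lengths. For every $\beta<\alpha$, we also construct sparse hierarchies on which the cycle that relaxes only fine unknowns has a bounded condition number, whereas relaxing the coarse unknowns as well raises it to at least $L^{\beta}$. With smoothers that are not pointwise, linear growth is attained.

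KEY WORDS: algebraic multigrid; hierarchical basis; V cycle; C.B.S. constant; lower bounds

## 1. INTRODUCTION

Many preconditioners for a symmetric positive definite system

$$A\mathbf u=\mathbf b$$

are built from a partitioning of the unknowns into fine ($F$) and coarse ($C$) ones, together with an interpolation from $C$ to $F$. Notay [1] compared the resulting two-level schemes, which include algebraic multigrid (AMG), hierarchical basis multigrid (HBMG) and hierarchical basis block factorization (HBBF). All three work well when the block $A_{FF}$ is well conditioned and the Cauchy–Bunyakowski–Schwarz (C.B.S.) constant of the generalized hierarchical basis is bounded away from 1. Exact two-level formulas are given in Reference [2].

The conclusions of Reference [1] leave two matters unsettled. One is how the schemes compare in a multilevel cycle. The other is whether AMG, which relaxes all unknowns, must be at least as fast as HBMG, which relaxes only the $F$ unknowns. Here we impose the C.B.S. condition between the finest level and every coarser level, with a common bound $\gamma$, and determine what it implies for a V cycle with $L$ levels.

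Under stability assumptions of this kind, the known general bound is $O(L)$. See Bramble, Pasciak, Wang and Xu [3] for multigrid, and References [4, 5] for hierarchical bases. Bounds independent of $L$ use further assumptions [6, 7]. The identity of Xu and Zikatanov [8] is exact for each individual hierarchy, but does not by itself give the worst case. Oswald [9] showed that Gauss–Seidel iteration can lose a logarithmic factor on a well-conditioned matrix; see also Reference [10].

With $\alpha=(2/\pi)\arcsin\gamma$, our results are as follows.

* HBMG and HBBF with uniformly convergent approximations to the blocks $A_{FF}$ have condition number $O(L^\alpha)$. So does AMG with pointwise smoothers and uniformly well-conditioned blocks $A_{FF}$ (Theorems 3 and 4).
* For every $\gamma\in(0,1)$, one family of sparse hierarchies attains this order for all three schemes (Theorem 6).
* For every $\beta<\alpha$, there are sparse hierarchies on which HBMG is uniformly efficient and AMG with pointwise smoothers has condition number at least $L^\beta$ (Theorem 8).
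* For smoothers that are ideal in the two-level theory but not pointwise, the worst case of AMG has order $L$ (Theorem 9).

Sublinear powers are known in the theory of bases. McCarthy and Schwartz [11] and Gurariĭ and Gurariĭ [12] obtained them for the conditioning of a basis with bounded partial sum projectors; see also References [13, 14]. Our exponent is the one associated with the power weights of Helson and Szegő [15]. We borrow these weights, and also their use of analytic functions with values in a sector. Those results concern additive splittings into independent subspaces. A V cycle is multiplicative, and in AMG its subspaces overlap. Theorem 8 shows that its growth can be polynomial even when the hierarchical basis is uniformly well conditioned.

Section 2 defines the schemes, Section 3 contains the bounds and the examples, and Section 4 discusses their scope.

### 1.1. Notation

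Matrices and vectors are real. We write $X\succeq Y$ when $X-Y$ is symmetric positive semidefinite. The 2-norm is $\|\cdot\|$, and $\|\cdot\|_X$ is the vector or operator norm associated with a positive definite $X$. We put $\langle\mathbf u,\mathbf v\rangle=\mathbf u^TA\mathbf v$. Unless stated otherwise, orthogonality, angles and the adjoint $*$ refer to this inner product. Throughout, $L\ge2$ and

$$0<\gamma<1,\qquad K=\frac1{1-\gamma^2},\qquad \alpha=\frac2\pi\arcsin\gamma$$

## 2. MULTILEVEL SCHEMES

### 2.1. Hierarchies and the global C.B.S. constant

A hierarchy has nested sets of unknowns $\mathcal N_1\subset\dots\subset\mathcal N_L$, level $L$ being the finest. On level $k\ge2$, the $C$ set is $\mathcal N_{k-1}$ and the $F$ set is $F_k=\mathcal N_k\setminus\mathcal N_{k-1}$. Given interpolation matrices $J^{(k)}_{FC}$, let

$$p_k=\begin{pmatrix}J^{(k)}_{FC}\\ I\end{pmatrix},\qquad q_k=\begin{pmatrix}I\\0\end{pmatrix},\qquad P_k=p_L\cdots p_{k+1},\qquad A_k=P_k^TAP_k$$

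Here $P_L=I$, $F_1=\mathcal N_1$ and $q_1=I$. We write $D_k=\operatorname{diag}(A_k)$, and denote the $FF$ blocks of $A_k$ and $D_k$ by $A^{(k)}_{FF}$ and $D^{(k)}_{FF}$.

The columns of the matrices $P_kq_k$ form the generalized hierarchical basis. The hierarchical coordinate of an unknown is its value minus the value interpolated from the next coarser level. Let $\hat A$ be the matrix of the energy in these coordinates. Its diagonal blocks are the $A^{(k)}_{FF}$.

Put $\Pi_0=0$ and $\Pi_k\mathbf z=P_k(\mathbf z|_{\mathcal N_k})$. Then

$$\Pi_L=I,\qquad \Pi_j\Pi_k=\Pi_k\Pi_j=\Pi_j\quad(j\le k)\tag{1}$$

Let $V_k$ be the range of $\Pi_k$, and let $W_k$ be the range of $\Pi_k-\Pi_{k-1}$, which is also the range of $P_kq_k$.

*Definition 1*

For $1\le k<L$, let $\hat\gamma_k$ be the cosine of the smallest angle between the range and the kernel of $\Pi_k$. The *global C.B.S. constant* is $\Gamma=\max_k\hat\gamma_k$.

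Thus $\hat\gamma_k$ is the C.B.S. constant of $\hat A$ for the partitioning into $\mathcal N_k$ and its complement. It is the constant $\hat\gamma$ of Reference [1] for the two-level scheme with prolongation $P_k$.

We use the following standard fact [16]. If $\Pi\ne0,I$ is a projector and $c$ is the cosine of the smallest angle between its range and kernel, then

$$\|\Pi\|_A^2=\|I-\Pi\|_A^2=\frac1{1-c^2}\tag{2}$$

In particular, this cosine is the same for $\Pi^*$ as for $\Pi$.

### 2.2. Algebraic multigrid (AMG)

Both AMG and HBMG are instances of the following algorithm, with $R_1=B_1^{-1}=A_1^{-1}$. The preconditioner is $B=B_L$.

**Algorithm 1** (*V cycle as preconditioner*)

For $k\ge2$, $\mathbf v=B_k^{-1}\mathbf r$ is given by

1. $\mathbf t=R_k^T\mathbf r$
2. $\mathbf z=\mathbf t+p_kB_{k-1}^{-1}p_k^T(\mathbf r-A_k\mathbf t)$
3. $\mathbf v=\mathbf z+R_k(\mathbf r-A_k\mathbf z)$

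For AMG one takes $R_k=M_k^{-1}$, where $M_k$ is the smoother.

*Definition 2*

The smoothers are *pointwise with constant* $\sigma\ge1$ if, for all $k\ge2$,

$$\|D_k^{-1/2}M_kD_k^{-1/2}\|\le\sigma,\qquad M_k+M_k^T-A_k\succeq\sigma^{-1}D_k\tag{3}$$

If every $A_k$ has at most $s$ non-zero entries per row, Gauss–Seidel in any ordering satisfies (3) with $\sigma=s$. Indeed, $M_k+M_k^T-A_k=D_k$, and the scaled entries have modulus at most 1. Damped Jacobi, $M_k=\omega^{-1}D_k\succeq A_k$, satisfies (3) with $\sigma=\omega^{-1}$.

### 2.3. Hierarchical basis multigrid (HBMG)

Here $R_k=q_kQ_k^{-1}q_k^T$, where $Q_k$ approximates $A^{(k)}_{FF}$. We assume

$$\|I-Q_k^{-1}A^{(k)}_{FF}\|_{A^{(k)}_{FF}}\le\eta<1\qquad(2\le k\le L)\tag{4}$$

### 2.4. Hierarchical basis block factorization (HBBF)

Let the $Q_k$ be symmetric and satisfy (4), and put $\tilde p_k=(I-q_kQ_k^{-1}q_k^TA_k)p_k$. The recursive form of the HBBF scheme of Reference [1] is

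$$B_k^{-1}=q_kQ_k^{-1}q_k^T+\tilde p_kB_{k-1}^{-1}\tilde p_k^T,\qquad B_1=A_1$$

HBMG obeys the same recursion, except that $Q_k^{-1}$ in the first term becomes $2Q_k^{-1}-Q_k^{-1}A^{(k)}_{FF}Q_k^{-1}$. The latter matrix lies between $(1-\eta)Q_k^{-1}$ and $(1+\eta)Q_k^{-1}$. By induction, $B_{\rm HBMG}^{-1}$ lies between the same multiples of $B_{\rm HBBF}^{-1}$, and therefore

$$\frac{1-\eta}{1+\eta}\le\frac{\kappa(B_{\rm HBBF}^{-1}A)}{\kappa(B_{\rm HBMG}^{-1}A)}\le\frac{1+\eta}{1-\eta}\tag{5}$$

## 3. THEORETICAL ANALYSIS

We follow an error $\mathbf e_L=\mathbf e$ through the descending half of Algorithm 1. For $k=L,\dots,1$, put

$$\mathbf r_k=P_k^TA\mathbf e_k,\qquad \mathbf t_k=R_k^T\mathbf r_k,\qquad \mathbf d_k=P_k\mathbf t_k,\qquad \mathbf e_{k-1}=\mathbf e_k-\mathbf d_k$$

The energy removed on level $k$ and the total energy removed are

$$\ell_k=\|\mathbf e_k\|_A^2-\|\mathbf e_{k-1}\|_A^2,\qquad \Sigma=\sum_{k=1}^L\ell_k\tag{6}$$

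If $E$ is the map $\mathbf e\mapsto\mathbf e_0$, then $I-B^{-1}A=E^*E$. The exact solve on level 1 makes $E$ singular. Hence $\lambda_{\max}(B^{-1}A)=1$ and

$$\kappa(B^{-1}A)=\max_{\mathbf e\ne0}\frac{\|\mathbf e\|_A^2}{\Sigma}\tag{7}$$

### 3.1. The strengthened C.B.S. inequality across many levels

Our first lemma combines the C.B.S. inequalities of all levels. When its two sequences coincide, it is an estimate of the type studied in References [11, 12]. The V cycle requires two different sequences.

*Lemma 1*

Let $\mathbf x_j,\mathbf y_j$ ($j\in\mathbb Z$) be vectors that vanish unless $1\le j\le L$. Put

$$X_m=\sum_j\langle\mathbf x_j,\mathbf x_{j+m}\rangle,\qquad Y_m=\sum_j\langle\mathbf y_j,\mathbf y_{j+m}\rangle$$

Assume that, for some $Z\ge0$:

(a) for every $k$, $|\langle\mathbf a,\mathbf b\rangle|\le\gamma\|\mathbf a\|_A\|\mathbf b\|_A$ whenever $\mathbf a\in\operatorname{span}\{\mathbf x_j:j\le k\}$ and $\mathbf b\in\operatorname{span}\{\mathbf y_j:j>k\}$;

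(b) $\langle\mathbf x_j,\mathbf y_k\rangle=\langle\mathbf y_j,\mathbf y_k\rangle$ for $j<k$;

(c) $\sum_{m=1}^{n}(X_m-Y_m)\le Z$ for all $n\ge1$.

Then:

$$\Big\|\sum_j\mathbf y_j\Big\|_A^2\le\frac{3L^\alpha}{1-\gamma}\,(X_0+2Y_0+2Z)$$

*Proof*

Let $r=1-1/L$ and

$$g(z)=(1-rz)^{-(1-\alpha)/2}=\sum_{j\ge0}g_jz^j,\qquad c_m=\sum_{j\ge0}g_jg_{j+m}$$

Both $g_j$ and $c_m$ are positive and decrease geometrically to zero. Write $\mathcal M$ for the mean over $z=e^{it}$, $|t|\le\pi$. The function

$$w(t)=Y_0+2\sum_{m\ge1}Y_m\cos mt=\Big\|\sum_j\mathbf y_j\cos jt\Big\|_A^2+\Big\|\sum_j\mathbf y_j\sin jt\Big\|_A^2$$

is non-negative.

For $k\in\mathbb Z$, put $\mathbf a_k=\sum_{j\ge0}g_j\mathbf x_{k-j}$ and $\mathbf b_k=\sum_{j\ge0}g_j\mathbf y_{k+1+j}$. By (a),

$$2r\langle\mathbf a_k,\mathbf b_k\rangle\le\gamma(\|\mathbf a_k\|_A^2+\|\mathbf b_k\|_A^2)\tag{8}$$

Expanding, and using (b) for the first identity, gives

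$$\sum_k\langle\mathbf a_k,\mathbf b_k\rangle=\sum_{j,j'\ge0}g_jg_{j'}Y_{j+j'+1}=\mathcal M[w\operatorname{Re}(zg^2)],\qquad \sum_k\|\mathbf b_k\|_A^2=\mathcal M[w|g|^2]$$

Summation by parts and (c) give

$$\sum_k(\|\mathbf a_k\|_A^2-\|\mathbf b_k\|_A^2)=c_0(X_0-Y_0)+2\sum_{m\ge1}c_m(X_m-Y_m)\le c_0(X_0+2Z)$$

The number $c_0$ is at most its value for $r=1$, so that

$$c_0\le\frac1\pi\int_0^\pi\Big(2\sin\frac t2\Big)^{\alpha-1}dt\le\frac1\pi\int_0^\pi\Big(\frac{2t}\pi\Big)^{\alpha-1}dt\le\frac1\alpha$$

Since $\gamma\le\pi\alpha/2$, we have $\gamma c_0/2\le1$. Summing (8) over $k$ therefore yields

$$\mathcal M[w\Phi]\le X_0+2Z,\qquad\text{where }\Phi=\operatorname{Re}(rzg^2)-\gamma|g|^2\tag{9}$$

We next bound $\Phi$ from below. Write $1-rz=\rho e^{i\varphi}$, with $1/L\le\rho\le2$ and $|\varphi|<\pi/2$. From $rzg^2=(1-rz)^{\alpha-1}-(1-rz)^\alpha$ we obtain

$$\Phi\ge\rho^{\alpha-1}\big(\cos((1-\alpha)\varphi)-\gamma\big)-2$$

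The function $h(u)=\cos((1-\alpha)\arccos u)$ is concave on $[0,1]$. Indeed, its derivative at $u=\cos\varphi$ is $(1-\alpha)\sin((1-\alpha)\varphi)/\sin\varphi$, which increases with $\varphi\in(0,\pi/2)$ because $x\cot x$ decreases. As $h(0)=\gamma$ and $h(1)=1$, it follows that $h(u)-\gamma\ge(1-\gamma)u$. Hence

$$\Phi\ge(1-\gamma)L^{-\alpha}\operatorname{Re}\frac1{1-rz}-2\tag{10}$$

Finally, the positive definite matrix $(r^{|j-k|})_{j,k=1}^L$ maps $(1+r)^{-1}(1,1-r,\dots,1-r,1)^T$ to the vector $\mathbf 1$ of all ones. The entries of the former vector sum to $(1+2r)/(1+r)\le3/2$. By the Cauchy–Schwarz inequality, $(r^{|j-k|})\succeq\frac23\mathbf 1\mathbf 1^T$. Consequently,

$$\mathcal M\Big[w\operatorname{Re}\frac1{1-rz}\Big]=\sum_{m\ge0}r^mY_m\ge\frac12\sum_{j,k}r^{|j-k|}\langle\mathbf y_j,\mathbf y_k\rangle\ge\frac13\Big\|\sum_j\mathbf y_j\Big\|_A^2$$

Combining this with (9), (10) and $\mathcal M[w]=Y_0$ proves the lemma. □

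We now apply the lemma to the errors of a V cycle, split by the adjoint projectors. The projectors need not come from an $F/C$ partitioning.

*Theorem 2*

Let $\Pi_0=0,\Pi_1,\dots,\Pi_L$ satisfy (1) and $\|\Pi_k\|_A^2\le K$. Let $V_k$ and $W_k$ be the ranges of $\Pi_k$ and $\Pi_k-\Pi_{k-1}$. Let $\mathbf e_L,\dots,\mathbf e_0$ be vectors with $\mathbf d_k=\mathbf e_k-\mathbf e_{k-1}\in V_k$, and define $\ell_k$ and $\Sigma$ by (6). Assume that, for some $\mu\ge1$ and all $k$,

$$\|\mathbf d_k\|_A^2\le\mu\ell_k,\qquad \langle\mathbf e_k,\mathbf w\rangle^2\le\mu\ell_k\|\mathbf w\|_A^2\quad(\mathbf w\in W_k)\tag{11}$$

Then $\|\mathbf e_L\|_A^2\le9\mu KL\,\Sigma$. If, in addition,

$$|\langle\mathbf e_j,\Pi_j\mathbf d_k\rangle|\le\mu K\sqrt{\ell_j\ell_k}\qquad(1\le j<k\le L)\tag{12}$$

then

$$\|\mathbf e_L\|_A^2\le200\,\mu K^2L^\alpha\,\Sigma$$

*Proof*

Let $\mathbf g_k=\Pi_k^*\mathbf e_k$, with $\mathbf g_k=0$ for $k\le0$. For $1\le k\le L$, put

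$$\mathbf x_k=\mathbf g_k-\mathbf g_{k-1},\qquad \mathbf y_k=\mathbf x_k-\mathbf d_k=(I-\Pi_{k-1}^*)\mathbf e_{k-1}-(I-\Pi_k^*)\mathbf e_k$$

Then $\sum_k\mathbf x_k=\mathbf e_L$ and $\sum_k\mathbf y_k=\mathbf e_0$. Moreover,

$$\mathbf x_k=(\Pi_k-\Pi_{k-1})^*\mathbf e_k+\Pi_{k-1}^*\mathbf d_k,\qquad \mathbf y_k=(\Pi_k-\Pi_{k-1})^*\mathbf e_k-(I-\Pi_{k-1}^*)\mathbf d_k$$

By (11) and $\|\Pi_k-\Pi_{k-1}\|_A\le2\sqrt K$, the common first term has norm at most $2\sqrt{K\mu\ell_k}$. By (2) and (11), each second term has norm at most $\sqrt{K\mu\ell_k}$. Thus $X_0,Y_0\le9\mu K\Sigma$. The first assertion follows from $\|\mathbf e_L\|_A^2\le LX_0$.

We check the assumptions of Lemma 1. For $j\le k$, $\mathbf x_j$ belongs to the range of $\Pi_k^*$. For $j>k$, $\mathbf y_j$ belongs to $V_k^\perp$, which is the kernel of $\Pi_k^*$. Hence (a) follows from (2). For $j<k$, $\mathbf d_j\in V_{k-1}$ is orthogonal to $\mathbf y_k$, which gives (b).

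It also follows that $\langle\mathbf x_j,\mathbf x_k\rangle-\langle\mathbf y_j,\mathbf y_k\rangle=\langle\mathbf x_j,\mathbf d_k\rangle$ for $j<k$. The sum in (c) therefore telescopes:

$$\sum_{m=1}^n(X_m-Y_m)=\sum_{k=1}^L\langle\mathbf g_{k-1}-\mathbf g_{k-n-1},\mathbf d_k\rangle$$

Since $\langle\mathbf g_j,\mathbf d_k\rangle=\langle\mathbf e_j,\Pi_j\mathbf d_k\rangle$, (12) and the Cauchy–Schwarz inequality give (c) with $Z=2\mu K\Sigma$.

Lemma 1 and $(1-\gamma)^{-1}\le2K$ now yield $\|\mathbf e_0\|_A^2\le186\,\mu K^2L^\alpha\Sigma$. The result follows from $\|\mathbf e_L\|_A^2=\|\mathbf e_0\|_A^2+\Sigma$. □

The first assertion is a form of the classical linear bound [3, 5]. The gain comes from (12), which we verify for each scheme.

### 3.2. Analysis of HBBF and HBMG

*Theorem 3 (analysis of HBMG and HBBF)*

Assume $\Gamma\le\gamma$ and (4). Then:

$$\frac1{1-\Gamma^2}\le\kappa(B_{\rm HBMG}^{-1}A)\le\frac{800K^2}{1-\eta^2}\,L^\alpha$$

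If the $Q_k$ are symmetric, then also $\kappa(B_{\rm HBBF}^{-1}A)\le800K^2(1-\eta)^{-2}L^\alpha$.

*Proof*

Let $\mathbf u$ be the orthogonal projection of $\mathbf e_k$ onto $W_k$. We have $\mathbf d_k\in W_k$. The norm in (4) is unchanged when $Q_k$ is transposed, so $\|\mathbf u-\mathbf d_k\|_A\le\eta\|\mathbf u\|_A$. Hence

$$\ell_k=\|\mathbf u\|_A^2-\|\mathbf u-\mathbf d_k\|_A^2\ge(1-\eta^2)\|\mathbf u\|_A^2,\qquad \|\mathbf d_k\|_A\le2\|\mathbf u\|_A$$

Thus (11) holds with $\mu=4/(1-\eta^2)$. Condition (12) holds because $\Pi_j\mathbf d_k=0$ for $j<k$. The upper bounds follow from Theorem 2, (7) and (5).

For the lower bound, take $\mathbf e$ orthogonal to the kernel of $\Pi_k$. Then $\mathbf d_j=0$ for $j>k$, so $\mathbf e_0-\mathbf e\in V_k$. Hence $\|\mathbf e_0\|_A$ is at least the norm of the projection of $\mathbf e$ onto $V_k^\perp$. By (2) applied to $\Pi_k^*$, this norm equals $\hat\gamma_k\|\mathbf e\|_A$ for a suitable $\mathbf e\ne0$. Now use (7). □

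A bound on $\Gamma$ is therefore necessary for these two V cycles to be uniformly efficient.

### 3.3. Analysis of AMG

In AMG, the corrections also change the coarse unknowns, so $\Pi_j\mathbf d_k$ no longer vanishes. For pointwise smoothers, it can be controlled through the diagonals $D_k$.

*Theorem 4 (analysis of AMG)*

Assume that $\Gamma\le\gamma$, that the smoothers are pointwise with constant $\sigma$, and that $A^{(k)}_{FF}\succeq\delta D^{(k)}_{FF}$ for all $k\ge2$, where $0<\delta\le1$. Then:

$$\kappa(B_{\rm AMG}^{-1}A)\le\frac{400\,\sigma^3K^2}{\delta}\,L^\alpha$$

*Proof*

For $k\ge2$, we have $\mathbf r_k=M_k^T\mathbf t_k$ and $\ell_k=\mathbf t_k^T(M_k+M_k^T-A_k)\mathbf t_k$. Condition (3) implies $2\sigma D_k\succeq A_k$, and

$$\|\mathbf t_k\|_{D_k}^2\le\sigma\ell_k,\qquad \|\mathbf r_k\|_{D_k^{-1}}^2\le\sigma^3\ell_k,\qquad \|\mathbf d_k\|_A^2\le2\sigma^2\ell_k\tag{13}$$

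For $\mathbf w=P_kq_k\mathbf z$, it follows that

$$\langle\mathbf e_k,\mathbf w\rangle^2=(\mathbf r_k^Tq_k\mathbf z)^2\le\sigma^3\delta^{-1}\ell_k\|\mathbf w\|_A^2$$

On level 1, $\mathbf d_1$ is the orthogonal projection of $\mathbf e_1$ onto $V_1$, and $\ell_1=\|\mathbf d_1\|_A^2$. Thus (11) holds with $\mu=2\sigma^3/\delta$.

Now let $j<k$ and $a\in\mathcal N_j$. Column $a$ of $P_j$ is the image under $\Pi_j$ of column $a$ of $P_k$. Taking energies gives $(D_j)_{aa}\le K(D_k)_{aa}$. For $j\ge2$, we conclude that

$$|\langle\mathbf e_j,\Pi_j\mathbf d_k\rangle|=|\mathbf r_j^T(\mathbf t_k|_{\mathcal N_j})|\le\sqrt K\,\|\mathbf r_j\|_{D_j^{-1}}\|\mathbf t_k\|_{D_k}\le\sigma^2\sqrt{K\ell_j\ell_k}$$

For $j=1$, the left-hand side is at most $\sqrt{K\ell_1}\,\|\mathbf d_k\|_A$. Hence (12) holds too, and Theorem 2 applies. □

The same argument improves the linear estimate of Reference [3] in its usual variational setting, where no $F/C$ partitioning is involved.

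*Corollary 5*

Let $\{0\}\ne V_1\subset\dots\subset V_L$ be nested spaces, $V_L$ being the whole space. Let $(\cdot,\cdot)_0$ be a second inner product, and let $\lambda_k$ be the maximum of $\|\mathbf v\|_A^2/\|\mathbf v\|_0^2$ on $V_k$. Assume that there are $C_1,C_2\ge1$ such that, for every $\mathbf v$ and $k<L$, some $\mathbf v_k\in V_k$ satisfies

$$\lambda_{k+1}\|\mathbf v-\mathbf v_k\|_0^2\le C_1\|\mathbf v\|_A^2,\qquad \|\mathbf v_k\|_A^2\le C_2\|\mathbf v\|_A^2$$

Define $\gamma$ by $K=(\sqrt{C_1}+\sqrt{C_2})^2$. Consider the symmetric V cycle with an exact solve on $V_1$ and the Richardson corrections $\mathbf d_k\in V_k$ given by

$$\lambda_k(\mathbf d_k,\mathbf v)_0=\langle\mathbf e_k,\mathbf v\rangle\qquad(\mathbf v\in V_k,\ k\ge2)$$

Its condition number is at most $200\,C_1K^2L^\alpha$, where $\alpha<1$.

*Proof*

Let $\Pi_k$ be the $(\cdot,\cdot)_0$-orthogonal projector onto $V_k$. Then (1) holds, and

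$$\|\Pi_k\mathbf v\|_A\le\|\mathbf v_k\|_A+\sqrt{\lambda_k}\,\|\mathbf v-\mathbf v_k\|_0\le\sqrt K\,\|\mathbf v\|_A$$

For $k\ge2$, we have $\ell_k\ge\lambda_k\|\mathbf d_k\|_0^2\ge\|\mathbf d_k\|_A^2$. Any $\mathbf w\in W_k$ is $(\cdot,\cdot)_0$-orthogonal to $V_{k-1}$, so $\lambda_k\|\mathbf w\|_0^2\le C_1\|\mathbf w\|_A^2$. This gives (11) with $\mu=C_1$. For $2\le j<k$,

$$|\langle\mathbf e_j,\Pi_j\mathbf d_k\rangle|=\lambda_j|(\mathbf d_j,\mathbf d_k)_0|\le\sqrt{\ell_j\ell_k}$$

Level 1 is treated as in Theorem 4, and Theorem 2 applies. □

### 3.4. Sharpness of the exponent

Lemma A.1 of Appendix A provides a dense Toeplitz matrix with the required C.B.S. constants. We reproduce it within a sparse hierarchy by letting the interpolation evaluate a convolution, one step per level.

*Theorem 6 (lower bound for all three schemes)*

For every $\gamma\in(0,1)$ there is $c>0$ with the following property. For every $L\ge2$, there is a hierarchy with $\Gamma\le\gamma$, diagonal blocks $A^{(k)}_{FF}$, and at most 16 non-zero entries per row of each $A_k$ and 3 per row of each $p_k$, such that

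$$\kappa(B_{\rm HBMG}^{-1}A)\ge c(1-\eta^2)L^\alpha,\qquad \kappa(B_{\rm HBBF}^{-1}A)\ge c(1-\eta)^2L^\alpha,\qquad \kappa(B_{\rm AMG}^{-1}A)\ge\frac c\sigma L^\alpha$$

These bounds hold for all $Q_k$ satisfying (4), symmetric in the case of HBBF, and for all pointwise smoothers with constant $\sigma$.

*Proof*

Take $G$ of order $L$ from Lemma A.1, and let $G'=(1-1/L)G+I/L$. This matrix has unit diagonal. Because a positive diagonal has been added, all its leading/trailing C.B.S. constants are strictly less than $\gamma$. With $\mathbf s=((-1)^k)_k$, we have $\mathbf s^TG'\mathbf s\le C L^{1-\alpha}$, where $C$ depends only on $\gamma$. Write $G'_{jk}=\tau_{|j-k|}$, and put $\tau_m=0$ for $m\ge L$.

The set $F_k$ consists of unknowns $u_{k,i}$ ($0\le i\le L$) and $v_{k,i}$ ($1\le i\le L$). We write $\xi_k=u_{k,0}$, and read variables with an index out of range as zero. The interpolation is

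$$\xi_k\leftarrow0,\qquad u_{k,i}\leftarrow u_{k-1,i-1},\qquad v_{k,i}\leftarrow v_{k-1,i+1}+\tau_{2i}u_{k-1,i-1}+\tau_{2i+1}u_{k-1,i}\qquad(1\le i\le L)$$

With hats denoting hierarchical coordinates, define $A$ by the quadratic form

$$\sum_{k=1}^L\Big(\xi_k^2+2\xi_k(\tau_1\xi_{k-1}+v_{k-1,1})+\Omega\sum_{i=1}^L(\hat u_{k,i}^2+\hat v_{k,i}^2)\Big)\tag{14}$$

On $V_k$, the terms of index greater than $k$ vanish. Hence $A_k$ is given by the first $k$ terms, and $A^{(k)}_{FF}$ is diagonal. Each hatted variable involves at most four unknowns, and each unknown occurs in at most four hatted variables. The mixed terms add at most three entries to a row. This gives the stated row lengths.

Suppose that $\hat u_{k,i}=\hat v_{k,i}=0$ for all $k$ and all $i\ge1$. Induction on $k$ gives

$$u_{k,i}=\xi_{k-i},\qquad v_{k,i}=\sum_{m\ge2i}\tau_m\xi_{k+i-m}$$

and (14) then equals $\boldsymbol\xi^TG'\boldsymbol\xi$. Therefore, after the auxiliary basis vectors are scaled by $\Omega^{-1/2}$, $\hat A$ tends to $G'\oplus I$ as $\Omega\to\infty$. Fix $\Omega\ge L$ so large that $A$ is positive definite and $\Gamma\le\gamma$.

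Define $\mathbf e$ by $\langle\mathbf e,\mathbf z\rangle=\sum_k(-1)^k\xi_k(\mathbf z)$ for all $\mathbf z$. Testing with the vector above for $\boldsymbol\xi=\mathbf s$ gives

$$\|\mathbf e\|_A^2\ge\frac{L^2}{\mathbf s^TG'\mathbf s}\ge\frac{L^{1+\alpha}}C$$

We claim that $\langle\mathbf e,\mathbf d_k\rangle^2\le\chi\ell_k$, where $\chi=4/(1-\eta^2)$ for HBMG and $\chi=2\sigma$ for AMG.

For HBMG, $\xi_j(\mathbf d_k)=0$ unless $j=k$, and $\xi_k(\mathbf d_k)^2\le\|\mathbf d_k\|_A^2$. The claim follows from (11). The same reasoning covers level 1 of AMG. On the other levels of AMG, $\xi_j(\mathbf d_k)=0$ for $j>k$. The diagonal entry of $A_k$ for $\xi_j$ is 1 if $j=k$, and at least $\Omega$ if $j<k$. By (13),

$$\langle\mathbf e,\mathbf d_k\rangle^2\le(1+L/\Omega)\|\mathbf t_k\|_{D_k}^2\le2\sigma\ell_k$$

The claim implies

$$\Sigma=\|\mathbf e\|_A^2-\Big\|\mathbf e-\sum_k\mathbf d_k\Big\|_A^2\le2\sum_k\langle\mathbf e,\mathbf d_k\rangle\le2\sqrt{\chi L\Sigma}$$

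Thus $\Sigma\le4\chi L$. The theorem follows from (7) and (5), with $c=1/(16C)$. □

### 3.5. The effect of relaxing the coarse unknowns

Consider Gauss–Seidel pre-smoothing with the $C$ unknowns ordered first. Omitting the $C$ relaxations turns AMG into HBMG. For $L=2$, $E_{\rm AMG}$ is $E_{\rm HBMG}$ multiplied on the right by an operator of energy norm at most 1, so AMG is at least as fast. We now show that this comparison can fail for many levels, by almost the full power that Theorem 4 permits.

In AMG, an unknown may be relaxed on many consecutive levels. The next lemma shows that such overlap can make block relaxation slow on a sparse, well-conditioned matrix.

*Lemma 7*

Let $0<\beta'<\alpha$. There is an integer $b\ge2$ such that, for every $N=b^m$ with $m\ge1$, there are a symmetric matrix $T$ and index sets $S_1,\dots,S_N$ with the following properties.

(1) $T$ has unit diagonal and at most $2b+1$ non-zero entries per row, and $T\succeq\frac14I$.

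(2) Each index $a$ belongs to $S_j$ exactly for $j$ in a non-empty interval $[j^-(a),j^+(a)]$. For each $j<N$, the partitioning into $\{a:j^+(a)\le j\}$ and its complement has C.B.S. constant at most $\gamma$.

(3) Let $O_j$ be the $T$-orthogonal projector onto the vectors supported in $S_j$. Some $\mathbf f$ with $\|\mathbf f\|_T=1$ satisfies

$$\|(I-O_N)\cdots(I-O_1)\mathbf f\|_T^2\ge1-64N^{-\beta'}$$

*Proof*

Choose $\gamma'<\gamma$ with $\alpha'=(2/\pi)\arcsin\gamma'>\beta'$. Then choose $0<\varepsilon\le1/6$ with $(\gamma'+3\varepsilon)/(1-3\varepsilon)\le\gamma$. Let $G$ be the matrix of order $b$ given by Lemma A.1 for $\gamma'$, and put $H=(I+G)/2$. Let $\lambda$ be the largest eigenvalue of $H$, with eigenvector $\mathbf u$, $\|\mathbf u\|=1$. Since $\lambda$ is at least a constant times $b^{\alpha'}$, we can fix $b$ such that $\varepsilon^2\lambda\ge b^{\beta'}$.

The indices are the nodes of the complete $b$-ary tree of depth $m$, with root $o$. For an internal node $a$, let $\mathbf z_{a*}\in\mathbb R^b$ list the entries of $\mathbf z$ at its children. Define $T_0$ and $T$ by

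$$\mathbf z^TT_0\mathbf z=z_o^2+\sum_a\mathbf z_{a*}^TH\mathbf z_{a*},\qquad \mathbf z^TT\mathbf z=\mathbf z^TT_0\mathbf z-2\varepsilon\sqrt\lambda\sum_az_a\,\mathbf u^T\mathbf z_{a*}$$

where the sums run over internal nodes. We have $T_0\succeq\frac12I$ and

$$2\sqrt\lambda\,|z_a\,\mathbf u^T\mathbf z_{a*}|\le z_a^2+\mathbf z_{a*}^TH\mathbf z_{a*}$$

Therefore

$$(1+3\varepsilon)T_0\succeq T\succeq(1-3\varepsilon)T_0\tag{15}$$

A node is coupled only to its parent, siblings and children. This proves property (1).

Number the $N$ leaves from left to right, and let $S_j$ be the path from the root to leaf $j$. The interval property is immediate. Each partitioning in property (2) splits every group of siblings into a leading and a trailing part, possibly empty. Its C.B.S. constant is thus at most $\gamma'$ for $T_0$. By (15), it is at most $(\gamma'+3\varepsilon)/(1-3\varepsilon)$ for $T$. This proves property (2).

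If the path $S_j$ successively takes children $i_1,\dots,i_m$, put $\rho_j=u_{i_1}\cdots u_{i_m}$. Then $\sum_j\rho_j^2=1$. The principal submatrix $T_j$ of $T$ on $S_j$ is tridiagonal, with unit diagonal and off-diagonal entries $-\varepsilon\sqrt\lambda\,u_{i_1},\dots,-\varepsilon\sqrt\lambda\,u_{i_m}$.

Let $\mathbf h_j$ be the vector supported in $S_j$ for which $T\mathbf h_j$ equals $\rho_j$ at leaf $j$ and vanishes on the rest of $S_j$. Property (1) gives $\|\mathbf h_j\|_T^2\le4\rho_j^2$. Cramer's rule and Hadamard's inequality $0<\det T_j\le1$ give

$$(\mathbf h_j)_o=\frac{(\varepsilon\sqrt\lambda)^m\rho_j^2}{\det T_j}\ge N^{\beta'/2}\rho_j^2$$

Hence

$$\sum_j\|\mathbf h_j\|_T^2\le4,\qquad \Big\|\sum_j\mathbf h_j\Big\|_T^2\ge\frac14N^{\beta'}\tag{16}$$

Define $\mathbf f_0$ by $(T\mathbf f_0)_a=\sum_{i\le j^-(a)}(T\mathbf h_i)_a$, and put $\mathbf f_j=\mathbf f_{j-1}-\mathbf h_j$. For $a\in S_j$,

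$$(T\mathbf f_j)_a=-\sum_{j^-(a)<i\le j}(T\mathbf h_i)_a=0$$

because $a$ is an internal node of $S_i$ for every $i$ in the sum. Thus $\mathbf f_j=(I-O_j)\mathbf f_{j-1}$. By (16),

$$\|\mathbf f_0\|_T^2-\|\mathbf f_N\|_T^2\le4,\qquad 2\|\mathbf f_0\|_T\ge\|\mathbf f_0-\mathbf f_N\|_T\ge\tfrac12N^{\beta'/2}$$

Normalizing $\mathbf f_0$ proves property (3). □

*Theorem 8 (separation of AMG from HBMG)*

Let $\gamma\in(0,1)$ and $0<\beta<\alpha$. There is an integer $s$, depending only on $\gamma$ and $\beta$, with the following property. For every $\sigma\ge1$ and all sufficiently large $L$, there is a hierarchy with $\Gamma\le\gamma$, $A^{(k)}_{FF}\succeq\frac14D^{(k)}_{FF}$, and at most $s$ non-zero entries per row of each $A_k$ and one per row of each $p_k$, such that

$$\kappa(B_{\rm HBMG}^{-1}A)\le\frac{144\,s^2}{1-\eta^2},\qquad \kappa(B_{\rm AMG}^{-1}A)\ge L^\beta$$

The first bound holds for all $Q_k$ satisfying (4), and the second for all pointwise smoothers with constant $\sigma$.

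*Proof*

Fix $\beta'\in(\beta,\alpha)$, take $b$ from Lemma 7, and put $s=2b+2$ and $\vartheta=(1-1/(4\sigma^3))^{1/2}$. For $N=b^m$, let $\nu$ be the least integer with $2N^2\vartheta^\nu\le1$. Choose the largest $m$ for which $N\nu<L$. Since $\nu=O(m)$, $N$ is at least a constant times $L/\log L$. For large $L$, therefore,

$$65N^{-\beta'}<L^{-\beta}\tag{17}$$

*The hierarchy.* Group the $N\nu$ finest levels into stages $1,\dots,N$ of $\nu$ levels each, stage 1 being the finest. There are three kinds of unknowns.

* Each index $a$ of $T$ gives a *main* unknown. It is an $F$ unknown on the coarsest level of stage $j^+(a)$, with interpolated value zero.
* Each $a$ with $j^-(a)>1$ has a *companion* $a'$. It is an $F$ unknown on the coarsest level of stage $j^-(a)-1$, with interpolation $z_{a'}\leftarrow z_a$.
* Each $F_k$ also contains one *decoupled* unknown.

The energy is

$$\mathbf z_{\rm main}^TT\mathbf z_{\rm main}+\Omega\sum_{a'}(z_{a'}-z_a)^2+\|\mathbf z_{\rm dec}\|^2$$

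Thus $\hat A=T\oplus\Omega I\oplus I$. The form of $A_k$ is obtained by deleting the terms that involve absent unknowns. The assertions on $\Gamma$, $A^{(k)}_{FF}$ and the row lengths follow from Lemma 7, for every $\Omega>0$.

*The bound for HBMG.* Let $\mathbf w_a$ run over all hierarchical basis vectors, normalized to unit energy. Their Gram matrix $T\oplus I$ has its eigenvalues in $[\frac14,s]$. Any matrix obtained from it by deleting entries has norm at most $s$. For $a\in F_k$,

$$\langle\mathbf e,\mathbf w_a\rangle=\langle\mathbf e_k,\mathbf w_a\rangle+\sum_{j>k}\langle\mathbf d_j,\mathbf w_a\rangle$$

Use (11) with $\mu=4/(1-\eta^2)$. As $a$ runs over all unknowns, the first terms form a vector of 2-norm at most $\sqrt{s\mu\Sigma}$. The coefficient vector of $\sum_j\mathbf d_j$ has 2-norm at most $2\sqrt{\mu\Sigma}$, so the second terms form a vector of 2-norm at most $2s\sqrt{\mu\Sigma}$. Hence

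$$\|\mathbf e\|_A^2\le4\sum_a\langle\mathbf e,\mathbf w_a\rangle^2\le36s^2\mu\Sigma$$

which is the required bound.

*The bound for AMG.* The normalized basis identifies the energy space with an orthogonal sum $\mathcal T\oplus\mathcal Z$ that does not depend on $\Omega$. Here $\mathcal T$ corresponds to the main unknowns and carries the norm $\|\cdot\|_T$. Start from the vector $\mathbf e=\mathbf f\in\mathcal T$ of Lemma 7.

Let level $k$ belong to stage $j$. The main unknowns present are those in $S_j$, which have no companion on this level, and those with $j^-(a)>j$, whose companions are present. Let $\mathcal S_k$ be the span of the hierarchical basis vectors of $S_j$ and of all companions and decoupled unknowns present. These vectors are, up to scaling, columns of $P_k$. Denoting orthogonal projection onto $\mathcal S_k$ by $\pi_k$, we obtain from (13) and $T\succeq\frac14I$ that

$$\|\pi_k\mathbf e_k\|_A^2\le4\|\mathbf r_k\|_{D_k^{-1}}^2\le4\sigma^3\ell_k\tag{18}$$

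The remaining coordinates of $\mathbf d_k$ are the entries of $\mathbf t_k$ at main unknowns with $j^-(a)>j$. Their diagonal entries in $A_k$ exceed $\Omega$. By (13) and $\ell_k\le1$, these coordinates have modulus at most $\sqrt{\sigma/\Omega}$.

Suppose that the bound for AMG fails for arbitrarily large $\Omega$, with smoothers that may depend on $\Omega$. All $\mathbf e_k$ have norm at most 1, so they converge along a subsequence $\Omega\to\infty$. The limits satisfy (18), $\mathbf d_k\in\mathcal S_k$ and, by (7), $\Sigma\ge L^{-\beta}$. In particular,

$$\|\pi_k\mathbf e_{k-1}\|_A^2=\|\pi_k\mathbf e_k\|_A^2-\ell_k\le\vartheta^2\|\pi_k\mathbf e_k\|_A^2$$

Within a stage, $\mathcal S_{k-1}\subset\mathcal S_k$. Let $\mathbf x$ and $\mathbf x'$ be the $\mathcal T$ components of the error before and after stage $j$. Then $\mathbf x'-\mathbf x$ is supported in $S_j$, and $\|O_j\mathbf x'\|_T\le\vartheta^\nu$. Consequently,

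$$\|\mathbf x'-(I-O_j)\mathbf x\|_T\le\vartheta^\nu$$

The levels below the last stage leave the $\mathcal T$ component unchanged. That component of $\mathbf e_0$ is therefore within $N\vartheta^\nu$ of $(I-O_N)\cdots(I-O_1)\mathbf f$. Lemma 7 gives

$$\Sigma=1-\|\mathbf e_0\|_A^2\le64N^{-\beta'}+2N\vartheta^\nu\le65N^{-\beta'}$$

This contradicts (17). The bound for AMG thus holds for all sufficiently large $\Omega$. □

Since $s$ does not depend on $\sigma$, we may take $\sigma=s$, which covers Gauss–Seidel in every ordering. If $Q_k$ is the $FF$ block of the Gauss–Seidel smoother, the computation leading to (13), applied to $A^{(k)}_{FF}$, gives (4) with $\eta^2=1-1/(4s^3)$. On these hierarchies, simply skipping the $C$ relaxations therefore reduces the condition number from at least $L^\beta$ to a constant.

### 3.6. Smoothers that are not pointwise

The two-level bound for AMG in Reference [1, Theorem 12] involves the smoother through the $FF$ block of $M(M+M^T-A)^{-1}M^T$. For the smoothers below, this block takes its best possible value, $A_{FF}$. This does not suffice for a sublinear bound.

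*Theorem 9*

Let $\Gamma\le\gamma$. Let each $M_k-A_k$ be symmetric positive semidefinite and zero outside its $CC$ block. Then $\kappa(B_{\rm AMG}^{-1}A)\le9KL$.

Conversely, for every $\gamma\in(0,1)$ there is $c>0$ such that, for all sufficiently large $L$, some hierarchy with $\Gamma=\gamma$ and $A^{(k)}_{FF}=I$ admits such smoothers with $\kappa(B_{\rm AMG}^{-1}A)\ge cL$.

*Proof*

We have $\ell_k\ge\|\mathbf d_k\|_A^2$. The residual after smoothing is $(M_k-A_k)\mathbf t_k$, which vanishes on $F_k$. Hence $\langle\mathbf e_k,\mathbf w\rangle=\langle\mathbf d_k,\mathbf w\rangle$ for $\mathbf w\in W_k$. Thus (11) holds with $\mu=1$, and Theorem 2 gives the upper bound.

For the converse, we use the familiar device of rotating a vector at small cost by many projections (see, e.g. Reference [17]). Put $\rho=\sqrt{1-\gamma^2}$. Given $N\ge2$, let $m$ be the least integer with $\rho^{2m}\le1/N$, and put $N_i=\lceil\rho^{i-1}N\rceil$ for $1\le i\le m$. Since $\sum_iN_i=O(N)$, we may choose $N$ proportional to $L$ with $\sum_iN_i<L$. Starting from the finest level, form $m$ stages, with $N_i$ levels in stage $i$.

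All interpolations are zero. The basis vectors $\mathbf u_0,\dots,\mathbf u_m$ belong to level 1. A basis vector $\mathbf w_i$ belongs to the $F$ set of the coarsest level of stage $i$. Each $F_k$ also contains a decoupled unknown. These vectors are orthonormal, except that $\langle\mathbf u_i,\mathbf w_i\rangle=\gamma$. Thus $\Gamma=\gamma$ and $A^{(k)}_{FF}=I$. The unit vector $\mathbf v_i=(\mathbf u_i-\gamma\mathbf w_i)/\rho$ is orthogonal to $\mathbf w_i$, and its projection onto the first level below stage $i$ is $\rho\mathbf u_i$.

On the $n$th level of stage $i$, let $O_k$ be the orthogonal projector in $V_k$ onto the span of $W_k$ and

$$-\sin\frac{\pi n}{2N_i}\,\mathbf u_{i-1}+\cos\frac{\pi n}{2N_i}\,\mathbf v_i$$

On the remaining levels, let $O_k$ project onto $W_k$. In the coordinates of level $k$, put $M_k=A_k(O_k+\varepsilon^{-1}(I-O_k))$ with $0<\varepsilon<1$. These smoothers have the stated form, and $M_k^{-1}A_k\to O_k$ as $\varepsilon\to0$.

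Consider this limit, with $\mathbf e=\mathbf u_0$. Only the projection of the error onto the current $V_k$ affects later corrections. By induction, this projection equals $a\mathbf u_{i-1}$ at the start of stage $i$, with $|a|\le\rho^{i-1}$. Indeed, each level of the stage turns it by the angle $\pi/(2N_i)$ towards $\mathbf v_i$ and removes energy at most $a^2\pi^2/(4N_i^2)$. At the end of the stage it is a multiple of $\mathbf v_i$, and passing to the next level gives a multiple of $\mathbf u_i$ of norm at most $\rho^i$.

The levels below the last stage remove energy at most $\rho^{2m}$. Hence

$$\Sigma\le\rho^{2m}+\sum_{i=1}^m\frac{\pi^2\rho^{2(i-1)}}{4N_i}\le\frac1N\Big(1+\frac{\pi^2}{4(1-\rho)}\Big)$$

For small $\varepsilon>0$, twice this bound holds by continuity. The result follows from (7). □

## 4. CONCLUSIONS

Under a global C.B.S. bound $\gamma$ and the uniform assumptions of Theorems 3 and 4, the V cycles of HBMG, HBBF and pointwise AMG have the same worst-case order, $L^{(2/\pi)\arcsin\gamma}$. In this sense, the similarity found in Reference [1] for two levels persists. However small $\gamma>0$ is, these assumptions do not give a bound independent of $L$.

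The similarity does not persist hierarchy by hierarchy. Relaxing the coarse unknowns can turn a uniformly efficient cycle into one whose growth exponent is arbitrarily close to the worst possible. For general smoothers, their action on the coarse unknowns can raise the growth to order $L$.

Our examples are algebraic constructions with prescribed coarsenings. We do not claim that they arise from a standard discretization or coarsening algorithm. Their levels shrink slowly, although any fixed minimum coarsening ratio can be imposed by adding decoupled $F$ unknowns, which leaves the proofs unchanged. The condition $\Gamma\le\gamma$ is restrictive: it does not hold uniformly in $L$ for the usual nodal hierarchical basis of the Laplacian in two or three dimensions [5]. Corollary 5 does not require it. Finally, we have determined the dependence on $L$ only, and have not optimized the factors depending on $\gamma$, $\eta$, $\sigma$ and $\delta$.

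## APPENDIX A

The following lemma is a finite section form of a classical example in the theory of Helson and Szegő [15].

*Lemma A.1*

For every $\gamma\in(0,1)$ there is $c>0$ with the following property. For every $b\ge2$, there is a symmetric positive definite Toeplitz matrix $G$ of order $b$ with unit diagonal, whose partitionings into leading and trailing indices all have C.B.S. constant at most $\gamma$, and for which

$$\mathbf 1^TG\mathbf 1\ge c\,b^{1+\alpha},\qquad \mathbf s^TG\mathbf s\le c^{-1}b^{1-\alpha}\qquad(s_j=(-1)^j)$$

*Proof*

Put $\theta=\pi\alpha/2$ and $f(z)=((1+z)/(1-z))^\alpha$. Since $\alpha<1$, $f$ belongs to the Hardy space $H^1$. Its boundary values are $|\cot(t/2)|^\alpha e^{\pm i\theta}$. Hence

$$w(t)=\operatorname{Re}f(e^{it})=\cos\theta\,|\cot(t/2)|^\alpha$$

has mean $f(0)=1$ and satisfies $|w-f\cos^2\theta|=\gamma w$. Let $G_{jk}=\mathcal M[we^{i(j-k)t}]$. This matrix is real, symmetric and positive definite, with unit diagonal.

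Let $\mathbf u$ be supported in $j\le k$ and $\mathbf v$ in $j>k$. Put $u(t)=\sum_ju_je^{ijt}$ and $v(t)=\sum_jv_je^{ijt}$. The product $\bar uv$ contains only positive frequencies, so $\mathcal M[f\bar uv]=0$. Therefore

$$|\mathbf u^TG\mathbf v|=|\mathcal M[(w-f\cos^2\theta)\bar uv]|\le\gamma\,\mathcal M[w|u||v|]\le\gamma\|\mathbf u\|_G\|\mathbf v\|_G$$

For $|t|\le\pi/b$, we have $|\sum_{j=1}^be^{ijt}|\ge2b/\pi$ and $w(t)\ge(b/2)^\alpha\cos\theta$. This gives the first estimate. Shifting $t$ by $\pi$ gives

$$\mathbf s^TG\mathbf s\le\frac{\cos\theta}\pi\int_0^\pi\tan^\alpha(t/2)\,\min(b^2,\pi^2/t^2)\,dt=O(b^{1-\alpha})$$

which is the second. □
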